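# Measuring the Recursive Entropic Risk of a Policy from Its Own Trajectories Is as Hard as Estimating Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes with $S$ states and discount factor $\gamma$ under the recursive entropic risk measure (ERM) with parameter $\beta\ne0$. We ask how many logged episodes of a policy are needed to estimate the value of that same policy within $\varepsilon$. For the expected return, $O(\varepsilon^{-2})$ episodes suffice for every $S$. Under recursive ERM, we show that the answer is $S/(\varepsilon^\alpha\log S)+\varepsilon^{-2}$, up to a factor $\log^3(1/\varepsilon)$ and constants depending on $(\beta,\gamma)$. The exponent $\alpha$ is explicit and equals $1$ exactly when $|\beta|\le\log(1/\gamma)$. For $|\beta|<\log(1/\gamma)$ and large $S$, our bounds match up to constants at $S/(\varepsilon\log S)$, the rate for estimating Shannon entropy. We also determine the sample complexity, with the same precision as in the first result, for independent off-policy transitions. All results cover risk-averse and risk-seeking agents.

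## 1 Introduction

Reinforcement learning (RL) usually ranks policies by expected return. This criterion is easy to measure: one runs the policy and averages the returns, and the size of the state space plays no role. Applications that must account for variability replace the expectation by a risk measure. A common choice is the entropic risk measure (ERM), applied recursively at every step.

Bahrami, Mortensen and Talebi [1] study how to *learn* a near-optimal policy for discounted recursive ERM from a fixed dataset. Before deploying such a policy, or comparing it with the one in use, one also needs to know what it is worth. This paper asks:

> How much data is needed to measure the recursive ERM value of one given policy, even if that very policy generated the data?

Neighboring formulations suggest that this should be easy. From a fixed initial state, the static ERM of the return is a smooth function of a single expectation, so $O(\varepsilon^{-2})$ episodes suffice. The same holds for recursive ERM in undiscounted finite-horizon problems, where the tower property makes it equal to the static one.

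We show that recursion and discounting together change the answer. After exponentiation, the Bellman equation contains a conditional expectation raised to the power $\gamma$. This power is strictly concave, so the value depends on how much each state reveals about the future. Estimating the value therefore includes estimating a divergence between distributions on the state space.

### 1.1 Main Contributions and Paper Organization

We treat two data models: complete on-policy episodes, and the independent transitions of [1] with concentrability coefficient $C$. For episodes we set $C=1$. Constants may depend on $(\beta,\gamma)$ throughout.

We introduce an estimator, ERM Signed-Kernel Evaluation (ERM-SKE), and show in Theorem 1 that
$$
C\left(\frac{S}{\varepsilon^{\alpha}\log S}+\frac1{\varepsilon^2}\right)\tag{1}
$$
samples suffice, up to a factor $\log^3(1/\varepsilon)$. The exponent $\alpha$ is given in (3). At fixed accuracy this is $o(S)$, so the estimator works even when most states never appear in the transitions that it reads. Theorem 2 removes the factor $\log^3(1/\varepsilon)$ for episodes when $|\beta|<\log(1/\gamma)$ and $S$ is large.

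Theorem 3 shows that (1) is necessary. Hence on-policy evaluation at a small fixed accuracy costs $\Theta(S/\log S)$ episodes for every $\beta\ne0$, against $O(1)$ for $\beta=0$. We know of no earlier characterization of the sample complexity of this problem.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 presents the estimator and its guarantees, which are proved in Section 6. Section 5 states the lower bound, and Section 7 concludes. The appendices contain the remaining proofs.

## 2 Related Work

### 2.1 Risk-neutral Offline Evaluation and Property Estimation

Tabular off-policy evaluation is well understood for large samples; see, e.g., [7]. For one-step problems on large alphabets, Ma et al. [8] use Chebyshev polynomials to handle an unknown behavior policy. Zeng et al. [9] prove an error lower bound of order $S/(N\log N)$ for treatment effects with $S$ covariate values. In both works the difficulty comes from the behavior policy and disappears on-policy. Ours persists on-policy.

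Estimating the entropy of a distribution on $S$ symbols has sample complexity $\Theta(S/(\varepsilon\log S)+\log^2S/\varepsilon^2)$ [10, 11, 12]. Our signed weights adapt the idea behind estimators of the number of unseen species [13, 14]. Our lower bound is a reduction from tolerant uniformity testing [10, 15]. To pass from one distribution to a nonlinear fixed point, we use the analytic interpolation method of Barvinok [16].

### 2.2 Risk-sensitive RL

With a generative model, [2, 3] show that learning the optimal Q-function under recursive ERM takes $\widetilde\Theta(SA/\varepsilon^2)$ samples for fixed $(\beta,\gamma)$. Their error is measured in the max-norm, so $SA$ numbers must be estimated, whereas we estimate one. The power $\gamma$ is pointed out in [3] as an obstacle to transferring finite-horizon analyses. Theorem 3 shows that it also has a statistical cost.

### 2.3 Risk-sensitive Offline RL

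The closest work is [1]. It learns a policy from $\widetilde O(SC^\star_{\rm clipped}/(d^\star_{\min}\varepsilon^2))$ samples, where $d^\star_{\min}$ is the smallest state occupancy of an optimal policy. Its proof also controls the evaluation error of that policy at this sample size. Since $d^\star_{\min}\le1/S$, this size is at least quadratic in $S$ when the coefficient is constant. Our bounds need no minimal occupancy.

Zhang, Hu and Li [4] study the risk-averse discounted problem under a stronger coverage condition. They identify the exponentially tilted kernel that we also use. Finite-horizon policy learning is treated in [5]. Off-policy evaluation of static risk measures proceeds through the distribution of the return [6], which does not determine the recursive value.

## 3 Background

**Notations.** We write $\|\cdot\|$ for the max-norm. Products, functions and inequalities of vectors are entrywise. Measures are row vectors, so $\nu f=\sum_s\nu(s)f(s)$. For $\omega\in[0,1]^S$, the matrix $\omega P$ is $P$ with row $s$ multiplied by $\omega(s)$. We set
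$$
b=|\beta|,\qquad H=\frac1{1-\gamma},\qquad B=bH .
$$
The letter $K$ denotes a positive constant that depends only on $(\beta,\gamma)$ and may change between occurrences.

### 3.1 Discounted Markov Decision Processes with Entropic Risk

The ERM of a bounded random variable $Y$ is $-\beta^{-1}\log\mathbb Ee^{-\beta Y}$. It is risk-averse for $\beta>0$ and risk-seeking for $\beta<0$.

Fix a Markov decision process with $S\ge2$ states, discount factor $\gamma\in(0,1)$ and initial distribution $\nu$. Fix also a stationary deterministic policy $\pi$, with transition matrix $P$ and reward vector $r\in[0,1]^S$. Its value is the unique solution of
$$
V^\pi=r-\frac\gamma\beta\log Pe^{-\beta V^\pi},
$$
and $V^\pi(\nu)=\nu V^\pi$, as in [1].

We treat both signs at once. Put $(X,g)=(bV^\pi,br)$ if $\beta<0$, and $(X,g)=(b(H-V^\pi),b(1-r))$ if $\beta>0$. In both cases
$$
X=g+\gamma\log Pe^X,\qquad g\in[0,b]^S,\quad X\in[0,B]^S.\tag{2}
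$$
Estimating $V^\pi(\nu)$ within $\varepsilon$ is the same as estimating $\nu X$ within $b\varepsilon$.

For a substochastic matrix $Q$, let $X_Q\in[0,B]^S$ solve
$$
X_Q=g+\gamma\log\big(1+Q(e^{X_Q}-1)\big).
$$
This is (2) with the missing mass sent to an absorbing state where $g=0$. In particular $X_P=X$.

### 3.2 Offline Policy Evaluation under Recursive ERM

The learner knows $\pi,r,\nu,\beta,\gamma$, but not $P$. It receives $N$ independent samples of one of two kinds.

- **Model (E).** A sample is an infinite trajectory of $\pi$ started from $\nu$. We set $\lambda=1$ and $C=1$.
- **Model (T).** A sample is a transition $(s,a,s')$ with $(s,a)\sim d^{\rm b}$, the normalized discounted occupancy of an unknown behavior policy. We assume that the occupancy $d^\pi$ of $\pi$ satisfies $d^\pi\le Cd^{\rm b}$, and we set $\lambda=\gamma$.

On-policy data in model (T) have $C=1$. We use the unclipped coefficient because, under the clipped one, a pair of constant occupancy can be absent from a dataset of size $o(SC)$.

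An estimator is *$\varepsilon$-correct* if its error is at most $\varepsilon$ with probability at least $4/5$ on every instance. The median of $O(\log(1/\delta))$ repetitions raises this probability to $1-\delta$.

**The exponent.** For $z\in(1,e^B)$, define
$$
p(z)=\frac{z-1}{e^bz^\gamma-1},\qquad q(z)=e^bz^{\gamma-1}p(z),\qquad 
\alpha=\sup_{1<z<e^B}\frac{\log(\lambda p(z))}{\log(\gamma q(z))}.\tag{3}
$$
Since $e^bz^\gamma>z$, we have $0<p<q<1$. The ratio in (3) equals
$$
1+\frac{\log(\gamma e^bz^{\gamma-1}/\lambda)}{\log(1/(\gamma q(z)))}.
$$
It tends to $1$ as $z\downarrow1$, and to a limit at most $1$ as $z\uparrow e^B$. Thus $\alpha=1$ if $\gamma e^b\le\lambda$. Otherwise $1<\alpha<\infty$ and the supremum is attained.

In model (E), therefore, $\alpha=1$ exactly when $|\beta|\le\log(1/\gamma)$. In model (T) the exponent is always strictly larger than in model (E). In both models $\alpha\le1+B$, and the choice $z=2$ shows that $\alpha\to\infty$ as $|\beta|\to\infty$.

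## 4 The ERM-SKE Algorithm

Let $\varepsilon\in(0,1/2]$, $\ell=\log(1/\varepsilon)$ and $k=\lceil K_0\ell\rceil$. The constant $K_0$, and a second constant $K_1$, are fixed in Section 6.

**Preparing the data.** In model (T), discard the samples with $a\ne\pi(s)$. In model (E), keep one transition from each episode, at a time drawn uniformly from $\{0,\dots,k-1\}$. Each sample then yields the pair $(s,s')$ with probability $\mu(s)P(s,s')$, where the unknown sub-probability vector $\mu$ satisfies
$$
d:=\sum_{t<k}\lambda^t\nu P^t\le D\mu,\qquad D=\begin{cases}CH&\text{in model (T)},\\ k&\text{in model (E)}.\end{cases}\tag{4}
$$
We use only the first $N'\sim\mathrm{Poi}(N/2)$ samples, and output $0$ if $N'>N$. All splits of the data assign samples independently and uniformly. With an unlimited supply of samples, the counts for different states and different parts are then independent Poisson variables.

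**Tree polynomials.** A *tree monomial* is a vector-valued expression in a matrix variable $Q$, built by three rules.

- Every $f\in[-1,1]^S$ is a monomial of degree $0$.
- The entrywise product of two monomials is a monomial, and degrees add.
- If $G$ is a monomial, then so is $QG$, with degree one higher.

A monomial of degree $j$ contains $j$ occurrences of $Q$ and is linear in each. A *tree polynomial* $G$ is a finite linear combination of monomials. We write $|G|_1$ for the sum of the absolute values of its coefficients.

The following expansion holds uniformly in the number of states.

**Lemma 1 (Expansion).** *There are $\varrho=\varrho(\beta,\gamma)<1$ and tree polynomials $G_0,G_1,\dots$, determined by $(g,\beta,\gamma)$, with $\deg G_j\le j$ and $|G_j|_1\le K^{j+1}$, such that for every substochastic $Q$,*
$$
X_Q=\sum_{j\ge0}G_j(Q),\qquad \|G_j(Q)\|\le K\varrho^j .
$$
*If $\gamma e^b<1$ and $\kappa=(1+\gamma e^b)/2$, then also, for every $\omega\in[0,1]^S$,*
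$$
|\nu G_j(P)-\nu G_j(\omega P)|\le K\varrho^j\sum_{t\ge0}\kappa^t\nu P^t(1-\omega).\tag{5}
$$

**Signed kernels.** Let $G$ have degree at most $j$, where $1\le j\le(\log S)/10$. Put $L=\lfloor(\log S)/(10j)\rfloor$. Let $\Theta_L$ be the Chebyshev polynomial with $\Theta_L(\cos\varphi)=\sin(L\varphi)/\sin\varphi$. Define a polynomial $\chi$ and weights $w_1,\dots,w_L$ by
$$
\chi(x)=\frac{x\,\Theta_L(\sqrt x)^2}{L^2},\qquad \sum_{i=1}^Lw_ix^{i-1}=\frac{1-\chi(x)}{1-x}.\tag{6}
$$
This is possible because $\chi$ has degree $L$ and $\chi(1)=1$.

Split the data into $j$ folds, each consisting of $L$ batches. Each fold gives a matrix $\widehat Q$. If batch $i$ is the first batch of the fold that contains a transition from $s$, then row $s$ of $\widehat Q$ is $w_i$ times the empirical next-state distribution of $s$ in that batch. If there is no such batch, the row is zero.

The estimate $\widehat G$ is obtained by substituting, within each monomial, matrices from distinct folds for the distinct occurrences of $Q$.

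**Split value iteration.** For small $S$ a plug-in rule suffices. Split the data into $k$ folds with empirical kernels $\widehat P_0,\dots,\widehat P_{k-1}$, and put $J=\lceil2e^BH\rceil$. Let $I_t(s)$ indicate that fold $t$ contains at least $J$ transitions from $s$. Starting from $\widehat X_k=0$, compute
$$
\widehat X_t(s)=\begin{cases}g(s)+\gamma\log\big(\widehat P_te^{\widehat X_{t+1}}\big)(s)&\text{if }I_t(s)=1,\\0&\text{otherwise.}\end{cases}\tag{7}
$$

**Algorithm 1 (ERM-SKE).**

1. Prepare the data as above.
2. If $S\ge\varepsilon^{-K_1}$, let $\widehat x=\nu\widehat G$, where $G=G_0+\dots+G_k$ and $j=k$.
3. Otherwise, let $\widehat x=\nu\widehat X_0$.
4. Return $\widehat x/b$ if $\beta<0$, and $H-\widehat x/b$ if $\beta>0$.

The algorithm does not need to know $C$ or the behavior policy.

### 4.1 Performance Guarantee

**Theorem 1 (Sample Complexity of ERM-SKE).** *Let $\beta\ne0$ and $\varepsilon\in(0,1/2]$. In either data model, ERM-SKE is $\varepsilon$-correct whenever*
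$$
N\ge KC\left(\frac S{\varepsilon^\alpha\log S}+\frac1{\varepsilon^2}\right)\log^3\frac1\varepsilon .
$$
*In model (T), $\log^3$ can be replaced by $\log^2$.*

For mild risk attitudes, the extra logarithms can be removed by estimating each $G_j$ separately.

**Theorem 2 (Exact Order).** *In model (E), let $0<|\beta|<\log(1/\gamma)$, $\varepsilon\in(0,1/2]$ and $S\ge\varepsilon^{-K_1}$. A variant of ERM-SKE is $\varepsilon$-correct whenever*
$$
N\ge \frac{KS}{\varepsilon\log S}.
$$

## 5 Sample Complexity Lower Bound

**Theorem 3 (Lower Bound).** *For every $\beta\ne0$ and $\gamma\in(0,1)$ there are $K,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $S\ge K\log(1/\varepsilon)$. In model (E), and in model (T) with any $C\ge1$, every $\varepsilon$-correct estimator needs*
$$
N\ge\frac CK\left(\frac S{\varepsilon^\alpha\log S}+\frac1{\varepsilon^2}\right).
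$$
*The hard instances have a single initial state. They have one action if $C=1$, and two actions if $C>1$.*

Theorem 1 is thus optimal in $S$ and $C$, and in $\varepsilon$ up to logarithms. Theorem 2 is optimal up to a constant.

**Remark 1.** The difficulty is not confined to negligible errors. Let $\gamma\ge1/2$, $|\beta|\le1-\gamma$ and $n=\lfloor(S-3)/\lceil H\rceil\rfloor$. Appendix B.3 shows that accuracy $c|\beta|H^2$ already requires $\Omega(n/\log n)$ episodes, where $c$ and the implied constant are universal. For $|\beta|=1-\gamma$, this accuracy is a fixed fraction of the whole range $H$ of values.

## 6 Analysis: Proofs of Theorems 1 and 2

### 6.1 Preliminaries

By Chebyshev's inequality, $\mathbb P(N'>N)\le2/N$, which we may assume is at most $1/10$. We therefore analyze the algorithm with an unlimited supply of samples. By Markov's inequality, it suffices to prove
$$
\mathbb E|\widehat x-\nu X|\le b\varepsilon/10.\tag{8}
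$$

Let $U=e^X$ and $Z=PU$. Both take values in $[1,e^B]$, and $U=e^gZ^\gamma$. Errors propagate through the tilted kernel and its occupancy,
$$
\widetilde P(s,s')=\frac{P(s,s')U(s')}{Z(s)},\qquad\widetilde d=\sum_{t<k}\gamma^t\nu\widetilde P^t .
$$
Indeed, Jensen's inequality gives, for every $v\in\mathbb R^S$,
$$
g+\gamma\log Pe^{X-v}=X+\gamma\log\widetilde Pe^{-v}\ge X-\gamma\widetilde Pv.\tag{9}
$$
The next lemma compares $\widetilde d$ with the measure $d$ in (4). It is in the spirit of the reverse Hölder inequalities for exponential martingales [17].

**Lemma 2 (Change of Measure).** *For every $h\in[0,1]^S$, we have $\widetilde dh\le K(dh)^{1/\alpha}$.*

**Lemma 3 (Lost Mass).** *For every $\omega\in[0,1]^S$,*
$$
|\nu X-\nu X_{\omega P}|\le K\big(d(1-\omega)\big)^{1/\alpha}+B\gamma^k .
$$

**Lemma 4 (Signed Kernels).** *Let $\deg G\le j$, where $1\le j\le(\log S)/10$. Suppose that $\nu P^t\le D\gamma^{-t}\mu$ for all $t<j$. Then there is a deterministic $\omega\in[0,1]^S$ such that $\mathbb E\widehat G=G(\omega P)$ and*
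$$
\mu(1-\omega)\le\frac{40j^2S}{N\log S},\qquad
\operatorname{Var}(\nu\widehat G)\le12j\gamma^{-j}|G|_1^2\,\frac{D\sqrt S\log S}N .
$$

**Lemma 5 (Split Value Iteration).** *If $\iota:=2kD/N\le1$, then*
$$
\mathbb E|\nu\widehat X_0-\nu X|\le B\gamma^k+K(S\iota)^{1/\alpha}+K\sqrt{\iota\log(e/\iota)} .
$$

### 6.2 Proof of Theorem 1

By Lemma 1, we can choose $K_0$ so that
$$
B\gamma^k+\sum_{j>k}\sup_Q\|G_j(Q)\|\le b\varepsilon/30.\tag{10}
$$
We have $D\le KC\ell$, and $D\le KC$ in model (T). It therefore suffices to prove (8) when
$$
N\ge K_2D\ell^2\left(\frac S{\varepsilon^\alpha\log S}+\frac1{\varepsilon^2}\right)
$$
for a large constant $K_2$. In particular, we may assume $N\ge DS/\log S$.

**Case 1: $S\ge\varepsilon^{-K_1}$.** For large $K_1$ we have $k\le(\log S)/10$. By (4) and $\lambda\ge\gamma$, Lemma 4 applies to $G=\sum_{j\le k}G_j$. Combining it with Lemmas 1 and 3 and with (10) gives
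$$
\mathbb E|\nu\widehat G-\nu X|\le\frac{b\varepsilon}{30}+K\left(\frac{Dk^2S}{N\log S}\right)^{1/\alpha}+K^kS^{-1/4}\log S .
$$
The factor $K^k$ is at most a fixed power of $1/\varepsilon$. So the last term is at most $b\varepsilon/30$ for large $K_1$. The middle term is at most $b\varepsilon/30$ for large $K_2$.

**Case 2: $S<\varepsilon^{-K_1}$.** Now $\log S<K_1\ell$, so
$$
S\iota\le \frac{KK_1\varepsilon^\alpha}{K_2},\qquad \iota\le \frac{K\varepsilon^2}{K_2\ell}.
$$
For large $K_2$, each of the three terms in Lemma 5 is at most $b\varepsilon/30$. ∎

### 6.3 Proof of Theorem 2

Let $\kappa\in(\gamma,1)$ be as in Lemma 1. From each episode, keep the transition at an independent time $t$ drawn with probability $(1-\kappa)\kappa^t$. Then
$$
\mu=(1-\kappa)\sum_{t\ge0}\kappa^t\nu P^t,
$$
and the hypothesis of Lemma 4 holds with $D=1/(1-\kappa)$.

For each $j\in\{1,\dots,k\}$, estimate $G_j$ using $j$ folds, reusing the same data for all $j$. Let $\omega_j$ be the vector from Lemma 4. The term $G_0$ is known, and we set $\widehat x=\nu G_0+\sum_{j=1}^k\nu\widehat G_j$.

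By (10), (5) and Lemma 4,
$$
|\mathbb E\widehat x-\nu X|\le\frac{b\varepsilon}{30}+K\sum_{j=1}^k\varrho^j\mu(1-\omega_j)
\le\frac{b\varepsilon}{30}+\frac{KS}{N\log S}\sum_{j\ge1}j^2\varrho^j .
$$
The series converges, so the last term is at most $b\varepsilon/30$ at the stated sample size. The standard deviation of $\widehat x$ is at most the sum of those of its terms, which is at most $K^kS^{-1/4}\log S$. For large $K_1$ this is at most $b\varepsilon/30$, and (8) follows. ∎

## 7 Conclusions

Under discounted recursive ERM, the cost of measuring the value of a policy from its own logs grows like $S/\log S$. We determined the joint dependence on $S$, $C$ and $\varepsilon$ up to a factor $\log^3(1/\varepsilon)$, and up to a constant in the regime of Theorem 2.

We do not know whether the remaining logarithms in $1/\varepsilon$ are necessary. We also did not optimize the dependence on $(\beta,\gamma)$. The constants in Lemma 1 are large, and finding a practical sublinear estimator remains open.

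## A Proofs of the Upper Bound

### A.1 Proof of Lemma 1

**Step 1: analytic continuation.** For $0<\delta\le\eta<1$, consider the convex sets
$$
\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\delta\},\qquad
\mathcal X=\{x\in\mathbb C^S:\max_s\operatorname{dist}(x(s),[0,B])\le\eta\}.
$$
For $\zeta\in\Omega$ and $x\in\mathcal X$, let
$$
E=1+\zeta Q(e^x-1),\qquad F_\zeta(x)=g+\gamma\log E .
$$
Let $\zeta_0\in[0,1]$ and $x_0\in[0,B]^S$ be the entrywise nearest points to $\zeta$ and $x$. Let $E_0\in[1,e^B]^S$ be the corresponding value of $E$. Since $Q$ is substochastic,
$$
|E-E_0|\le K\eta,\qquad |\zeta|\,Q|e^x|\le\zeta_0Qe^{x_0}+K\eta\le E_0+K\eta,
$$
with $K$ independent of $\eta$ and $\delta$.

For small $\eta$, the principal logarithm of $E$ is thus defined. The absolute row sums of the Jacobian of $F_\zeta$ are at most $\gamma(1+K\eta)/(1-K\eta)$. Fix $\eta$ so small that this is at most $\gamma'=(1+\gamma)/2$. Then fix $\delta$ so small that
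$$
\|F_\zeta(x)-F_{\zeta_0}(x_0)\|\le\gamma'\eta+K\delta\le\eta .
$$
Since $F_{\zeta_0}(x_0)\in[0,B]^S$, the map $F_\zeta$ is a $\gamma'$-contraction of $\mathcal X$.

Its iterates from $0$ are holomorphic in $\zeta$ and converge uniformly. Hence its fixed point $x(\zeta)$ is holomorphic on $\Omega$, with $\|x(\zeta)\|\le B+1$ and $x(1)=X_Q$. The domain $\Omega$ depends only on $(\beta,\gamma)$.

**Step 2: Taylor coefficients.** The function $Y=e^{x}-1$ satisfies $Y=e^g(1+\zeta QY)^\gamma-1$. Its Taylor coefficients at $0$ are therefore $Y_0=e^g-1$ and
$$
Y_j=e^g\sum_{i=1}^j\binom\gamma i\sum_{j_1+\dots+j_i=j-i}(QY_{j_1})\cdots(QY_{j_i}).
$$
By induction, $Y_j$ is a tree polynomial of degree at most $j$.

Let $y(\zeta)=\sum_jy_j\zeta^j$ be the power series that solves $y=e^b/(1-\zeta y)$, that is, $y=e^b+\zeta y^2$. Then $y_j$ is $e^{b(j+1)}$ times the $j$-th Catalan number, so $y_j\le(4e^b)^{j+1}$. Since $|\binom\gamma i|\le1$ and $|\cdot|_1$ is submultiplicative, induction gives $|Y_j|_1\le y_j$.

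Now expand $x=g+\gamma\log(1+\zeta QY)$. The same comparison shows that its $j$-th coefficient $x_j$ is a tree polynomial of degree at most $j$, with $|x_j|_1\le y_j$.

**Step 3: re-expansion.** Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\varrho:=\psi^{-1}(1)\in(0,1)$. Writing $[v^j]$ for the $j$-th Taylor coefficient, define
$$
G_j=\varrho^j\operatorname{Re}\,[v^j]\,x(\psi(v))=\varrho^j\sum_{i\le j}\operatorname{Re}\big([v^j]\psi(v)^i\big)\,x_i .
$$
Since $|\psi|\le2$, Cauchy's estimate gives $|[v^j]\psi^i|\le2^i$, and hence $|G_j|_1\le K^{j+1}$. Applied to $x\circ\psi$, it gives $\|G_j(Q)\|\le(B+1)\varrho^j$. Evaluating the Taylor series of $x\circ\psi$ at $\varrho$ gives $\sum_jG_j(Q)=X_Q$.

**Step 4: proof of (5).** Let $(x,Y,E)$ and $(x',Y',E')$ be the quantities at the fixed points for $P$ and $\omega P$. Both $E$ and $E'$ have real part at least $1-K\eta$. Therefore
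$$
|Y-Y'|=e^g\,|E^\gamma-E'^\gamma|\le\frac{\gamma e^b(1+\eta)}{1-K\eta}\Big(P|Y-Y'|+K(1-\omega)\Big).
$$
If $\gamma e^b<1$, we take $\eta$ in Step 1 small enough that the prefactor is at most $\kappa$. Iterating gives
$$
|Y-Y'|\le K\sum_{t\ge0}\kappa^tP^t(1-\omega).
$$
The entries of $e^x$ and $e^{x'}$ have real part at least $e^{-1}\cos1$, so $|x-x'|\le K|Y-Y'|$. Cauchy's estimate for $\nu(x-x')\circ\psi$ now yields (5). ∎

### A.2 Proof of Lemma 2

Let $\widetilde{\mathbb P}$ be the law of the chain $(s_t)$ with initial distribution $\nu$ and kernel $\widetilde P$. Put
$$
\Lambda_t=\prod_{i<t}\frac{\gamma U(s_i)}{\lambda Z(s_i)} .
$$
The likelihood ratio of $(s_0,\dots,s_t)$ under $\widetilde P$ against $P$ is $(\lambda/\gamma)^t\Lambda_tU(s_t)/U(s_0)$. Hence, for every $y>0$,
$$
\widetilde dh\le e^By\,dh+\sum_{t\ge0}\gamma^t\,\widetilde{\mathbb P}(\Lambda_t>y).\tag{11}
$$
The $i$-th factor of $\Lambda_t$ is at most $(\gamma/\lambda)e^{g(s_i)}$. If $\alpha=1$, it follows that $\Lambda_t\le1$, and (11) with $y=1$ proves the lemma.

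Now let $\alpha>1$. Put $\theta=1/(\alpha-1)$ and $\phi=1-1/U$, so that $\widetilde P\phi=1-1/Z$. We claim that
$$
\text{(a)}\quad\phi-\gamma\widetilde P\phi\ge e^{-B}g,\qquad\qquad
\text{(b)}\quad\gamma\Big(\frac{\gamma U}{\lambda Z}\Big)^\theta\widetilde P\phi\le\phi .
$$
Concavity of $v\mapsto v^\gamma$ gives
$$
\gamma(1-1/Z)\le1-Z^{-\gamma}.\tag{12}
$$
The left side of (a) is thus at least $Z^{-\gamma}-1/U=(e^g-1)/U$, which proves (a).

For (b), fix $Z\in(1,e^B)$ and let $U$ vary in $[Z^\gamma,e^bZ^\gamma]$. As functions of $\log U$, the left side is convex and the right side is concave. It therefore suffices to check the two endpoints. At $U=Z^\gamma$, (b) follows from (12) and $\gamma U\le\lambda Z$. At $U=e^bZ^\gamma$, we have $U/Z=q/p$ and $(1-1/Z)/(1-1/U)=q$, where $p=p(Z)$ and $q=q(Z)$. So (b) reads $(\gamma q)^\alpha\le\lambda p$, which holds by (3). The cases $Z\in\{1,e^B\}$ follow by continuity.

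By (b), $\gamma^t\Lambda_t^\theta\phi(s_t)$ is a nonnegative $\widetilde{\mathbb P}$-supermartingale. By (a), $\sum_i\gamma^i\widetilde P^ig\le e^B\phi$. For $y\ge1$, let $\tau$ be the first time that $\Lambda_t>y$. The strong Markov property and optional stopping give
$$
\widetilde{\mathbb E}\sum_{i\ge\tau}\gamma^ig(s_i)\le e^B\,\widetilde{\mathbb E}\big[\gamma^\tau\phi(s_\tau);\tau<\infty\big]\le e^By^{-\theta}.
$$
Since $\Lambda_\tau\le e^by$, the event $\Lambda_t>e^{b+1}y$ forces $\sum_{\tau\le i<t}g(s_i)\ge1$. Consequently,
$$
\sum_t\gamma^t\,\widetilde{\mathbb P}(\Lambda_t>e^{b+1}y)\le\widetilde{\mathbb E}\sum_{i\ge\tau}g(s_i)\sum_{t>i}\gamma^t\le He^By^{-\theta}.
$$
Thus (11) gives $\widetilde dh\le K(y\,dh+y^{-\theta})$ for all $y\ge1$. If $0<dh\le1$, take $y=(dh)^{1/\alpha-1}$. If $dh=0$, let $y\to\infty$. If $dh>1$, use $\widetilde dh\le H$. ∎

### A.3 Proof of Lemma 3

Let $X'=X_{\omega P}$. Monotonicity of the recursion in $Q$ and in $X$ gives $X'\le X$. The vectors $1+\omega P(e^{X'}-1)$ and $Pe^{X'}$ are at least $1$ and differ by at most $e^B(1-\omega)$. Hence
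$$
X'\ge g+\gamma\log Pe^{X'}-e^B(1-\omega).
$$
By (9), $X-X'\le\gamma\widetilde P(X-X')+e^B(1-\omega)$. Iterating $k$ times gives
$$
0\le\nu(X-X')\le e^B\,\widetilde d(1-\omega)+B\gamma^k,
$$
and Lemma 2 completes the proof. ∎

### A.4 Proof of Lemma 4

**Step 1: the weights.** Since $|\Theta_L(\cos\varphi)|\le\min\{L,1/|\sin\varphi|\}$, we have for $u>0$
$$
0\le\chi(e^{-u})\le\min\Big\{1,\frac1{L^2(e^u-1)}\Big\}\le\min\Big\{1,\frac1{L^2u}\Big\}.
$$
The recurrence $\Theta_{L+1}(v)=2v\Theta_L(v)-\Theta_{L-1}(v)$ shows that the absolute coefficients of $\Theta_L$ sum to at most $3^{L-1}$. The $w_i$ are partial sums of the coefficients of $1-\chi$. Hence $w_1=1$ and $|w_i|\le W:=9^L$. Note that $W^{2j}\le81^{(\log S)/10}\le\sqrt S$.

**Step 2: the mean.** Let $n=N/(2jL)$. A batch contains $\mathrm{Poi}(u_s)$ transitions from $s$, where $u_s=n\mu(s)$. With $x=e^{-u_s}$, the first batch containing one is batch $i$ with probability $(1-x)x^{i-1}$. By (6),
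$$
\mathbb E\widehat Q=\omega P,\qquad\omega(s)=1-\chi(e^{-u_s})\in[0,1].
$$
Multilinearity and independence of the folds give $\mathbb E\widehat G=G(\omega P)$. Since $L\ge(\log S)/(20j)$,
$$
\mu(1-\omega)\le\frac S{L^2n}=\frac{2jS}{LN}\le\frac{40j^2S}{N\log S}.
$$

**Step 3: one row.** Let $\|f\|\le1$, so that $\|\widehat Qf\|\le W$. Let $m$ be the number of transitions from $s$ in the first batch. Using $w_1=1$ and $\mathbb E[1/(m+1)]\le1/u_s$, we get
$$
\mathbb E\big(\widehat Qf(s)-Pf(s)\big)^2\le\mathbb E[1/m;m\ge1]+(W+1)^2e^{-u_s}\le6W^2/u_s .
$$
Hence $\operatorname{Var}(\widehat Qf(s))\le W^2\sigma(s)$, where $\sigma(s)=\min\{1,6/u_s\}$.

**Step 4: one monomial.** Assign a nonnegative matrix to each monomial by
$$
\Gamma_f=0,\qquad\Gamma_{FF'}=\Gamma_F+\Gamma_{F'},\qquad\Gamma_{QF}=P\Gamma_FP^\top+\operatorname{diag}(\sigma).
$$
A monomial $F$ of degree $i$ satisfies $\|\widehat F\|\le W^i$. We claim that the covariance matrix $\Sigma_F$ of $\widehat F$ satisfies $|\Sigma_F|\le W^{2i}\Gamma_F$ entrywise.

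This is clear for constants. In a product the two factors are independent, so the claim follows from
$$
\Sigma_{FF'}(s,s')=\Sigma_F(s,s')\,\mathbb E[\widehat F'(s)\widehat F'(s')]+\mathbb E\widehat F(s)\,\mathbb E\widehat F(s')\,\Sigma_{F'}(s,s').
$$
For $QF$, condition on $\widehat F$. The rows of $\widehat Q$ are independent, so $\Sigma_{QF}$ equals $(\omega P)\Sigma_F(\omega P)^\top$ plus a diagonal matrix. By Step 3, its diagonal entries lie in $[0,W^{2i+2}\sigma(s)]$. This proves the claim by induction.

If $\deg F\le j$, then $\Gamma_F$ is a sum of at most $j$ matrices $P^t\operatorname{diag}(\sigma)(P^t)^\top$ with $t<j$. For each such $t$, the hypothesis gives
$$
\sum_s(\nu P^t)(s)^2\sigma(s)\le\frac{6D\gamma^{-j}}n .
$$
Thus $\operatorname{Var}(\nu\widehat F)\le6j\gamma^{-j}D\sqrt S/n$. Finally, use $1/n\le2(\log S)/N$ and the triangle inequality for standard deviations. ∎

### A.5 Proof of Lemma 5

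Each step of (7) is a $\gamma$-contraction of $[0,B]^S$. At the cost of $B\gamma^k$, we may therefore start from $\widehat X_k=X$. Let $\Delta_t=\widehat X_t-X$.

The number $m$ of transitions from $s$ in a fold is Poisson with mean $N\mu(s)/(2k)\ge d(s)/\iota$. Put $\sigma(s)=\min\{1,\iota/d(s)\}$. Then $\mathbb E[1/(m+1)]\le\sigma(s)$, so
$$
\mathbb P(m<J)\le J\sigma(s),\qquad\mathbb E[1/m;m\ge J]\le\min\{1/J,\,2\sigma(s)\}.\tag{13}
$$

**Step 1: a centered upper bound.** Let $A_t(s,s')=I_t(s)\widehat P_t(s,s')U(s')/Z(s)$. Define
$$
M_k=0,\qquad M_t=\gamma\big(A_t(1+M_{t+1})-I_t\big).
$$
Where $I_t=1$, we have $e^{\Delta_t}=(A_te^{\Delta_{t+1}})^\gamma$. Elsewhere, $\Delta_t\le0=M_t$. Since $v^\gamma\le1+\gamma(v-1)$, induction gives $e^{\Delta_t}\le1+M_t$, and hence $\Delta_t\le M_t$. Also $\mathbb EM_t=0$ by induction.

Condition on $M_{t+1}$ and on a count $m\ge J$. Then $M_t(s)$ has mean $\gamma\widetilde PM_{t+1}(s)$ and variance at most $\gamma^2e^Bm^{-1}\widetilde P[(1+M_{t+1})^2](s)$. So $v_t=\max_s\mathbb EM_t(s)^2$ satisfies
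$$
v_t\le\gamma^2\big(v_{t+1}+e^B(1+v_{t+1})/J\big).
$$
By the choice of $J$ and $\gamma^2(2-\gamma)\le1$, induction gives $v_t\le1$.

Write $M_t=\gamma\bar AM_{t+1}+\xi_t$, where $0\le\bar A=\mathbb EA_t\le\widetilde P$. Given the folds after $t$, the entries of $\xi_t$ are independent and centered. The law of total variance and (13) give
$$
\mathbb E\xi_t(s)^2\le2e^B\,\mathbb E[1/m;m\ge J]+\mathbb P(m<J)\le K\sigma(s).
$$
Since $\nu M_0=\sum_{t<k}\gamma^t\nu\bar A^t\xi_t$, orthogonality yields
$$
\mathbb E(\nu M_0)^2\le K\sum_s\widetilde d(s)^2\sigma(s).\tag{14}
$$

**Step 2: bounding (14).** If $\alpha=1$, then $\widetilde d\le Kd$, and the sum in (14) is at most $K\iota$.

Let $\alpha>1$. Lemma 2 applied to a single state gives $\widetilde d(s)\sigma(s)\le K\iota^{1/\alpha}$. Applied to the set $F_y=\{\widetilde d>yd\}$, it gives $\widetilde d(F_y)\le K(\widetilde d(F_y)/y)^{1/\alpha}$, and so $\widetilde d(F_y)\le Ky^{-1/(\alpha-1)}$. Since also $\widetilde d(s)\sigma(s)\le\iota\widetilde d(s)/d(s)$ on the support of $\widetilde d$,
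$$
\sum_s\widetilde d(s)^2\sigma(s)\le\iota\int_0^{K\iota^{1/\alpha-1}}\min\{H,Ky^{-1/(\alpha-1)}\}\,\mathrm dy .
$$
The right side is at most $K\iota\log(e/\iota)$ if $\alpha\le2$, and at most $K\iota^{2/\alpha}$ if $\alpha>2$.

**Step 3: the bias.** Let $a_t=-\mathbb E\Delta_t$, so that $X-a_t=\mathbb E\widehat X_t\in[0,B]^S$. The folds are independent and log-sum-exp is convex. Hence replacing $\widehat X_{t+1}$ by its mean in (7) can only decrease $\mathbb E\widehat X_t$.

For a fixed $f\in[1,e^B]^S$ and a given count $m\ge1$, Taylor's theorem gives
$$
\mathbb E\big[\log\widehat P_tf(s)\,\big|\,m\big]\ge\log Pf(s)-\frac{e^{2B}}{2m}.
$$
Together with (13) and (9), this yields
$$
\mathbb E\widehat X_t\ge g+\gamma\log Pe^{X-a_{t+1}}-K\sigma\ge X-\gamma\widetilde Pa_{t+1}-K\sigma .
$$
Iterating and using Lemma 2, we get $\nu a_0\le K\widetilde d\sigma\le K(d\sigma)^{1/\alpha}\le K(S\iota)^{1/\alpha}$.

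Finally,
$$
\mathbb E|\nu\Delta_0|=2\,\mathbb E(\nu\Delta_0)_++\nu a_0\le2\sqrt{\mathbb E(\nu M_0)^2}+\nu a_0,
$$
and the three steps give the claim. ∎

## B Proof of the Minimax Lower Bound

### B.1 Preliminary Facts

For a distribution $u$ on $\{1,\dots,n\}$, let $\delta(u)=\sum_i|u_i-1/n|$. We use the following lower bound for tolerant uniformity testing.

**Lemma 6 ([15, Theorem 1.1 and Corollary 3.2]).** *Fix $0<\delta_1<\delta_2\le1$. Any test that distinguishes $\delta(u)\le\delta_1$ from $\delta(u)\ge\delta_2$ with probability at least $4/5$ needs $\Omega(n/\log n)$ independent draws from $u$. The implied constant depends only on $\delta_1$ and $\delta_2$.*

Define $m_i=(u_i+1/n)/2$ and $y_i=u_i/(2m_i)\in[0,1]$.

**Lemma 7.** *Suppose $0<c_1\le-f''\le c_2$ on $[0,1]$, and let $\Phi(u)=\sum_im_if(y_i)$. Call $u$ near if $\delta(u)\le c_1/(16c_2)$, and far if $\delta(u)\ge1/2$. If $u$ is near and $u'$ is far, then $\Phi(u)-\Phi(u')\ge c_1/256$.*

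*Proof.* We have $\sum_im_i=1$, $\sum_im_iy_i=1/2$ and $\sum_im_i|y_i-1/2|=\delta(u)/4$. The Cauchy–Schwarz inequality and $|y_i-1/2|\le1/2$ give
$$
\frac{\delta(u)^2}{16}\le\sum_im_i(y_i-1/2)^2\le\frac{\delta(u)}8 .
$$
Expanding $f$ around $1/2$, we obtain
$$
\frac{c_1\delta(u)^2}{32}\le f(1/2)-\Phi(u)\le\frac{c_2\delta(u)}{16}.
$$
The middle term is at most $c_1/256$ for near $u$ and at least $c_1/128$ for far $u$. ∎

### B.2 Proof of Theorem 3

We specify instances through $g$ in (2), which covers both signs of $\beta$. If $\alpha>1$, let $z$ attain the supremum in (3) and put $x^*=b+\gamma\log z\in(0,B)$. If $\alpha=1$, put $x^*=0$.

**Step 1: encoding the testing problem.** Take a hub state $o$ and states $1,\dots,n$, all with $g=b$. Add two absorbing states, $\oplus$ with $g=b$ and $\ominus$ with $g=(1-\gamma)x^*$. Then $X(\oplus)=B$ and $X(\ominus)=x^*$.

The hub moves to state $i$ with probability $m_i$. State $i$ moves to $\oplus$ with probability $y_i$, and to $\ominus$ otherwise. By (2),
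$$
X(o)=b+\gamma\log\Phi(u),\qquad f(y)=e^b\big((1-y)e^{x^*}+ye^B\big)^\gamma .
$$
Since $0<\gamma<1$, Lemma 7 applies with $c_1,c_2$ depending only on $(\beta,\gamma)$. Moreover $\Phi\le e^B$, and $X(o)\ge x^*$ because $b+\gamma x^*\ge x^*$.

Put $\Delta=\gamma e^{-B}c_1/256$. It follows that there is $x_0\ge x^*$ such that $X(o)\le x_0$ for all far $u$, and $X(o)\ge x_0+\Delta$ for all near $u$.

**Step 2: making the hub rare.** Start the chain at the first state of a path $s_0,\dots,s_T=o$, on which $g=b$. For $t<T$, state $s_t$ moves to $s_{t+1}$ with probability $p$. Otherwise it moves to an absorbing state $\dagger$ with $g=0$. Then
$$
X(s_t)=\Psi(X(s_{t+1})),\qquad\Psi(x)=b+\gamma\log(1-p+pe^x),
$$
and $\Psi$ is increasing and convex.

If $\alpha=1$, take $T=1$ and $p=3b\varepsilon/(\gamma\Delta)$. Note that $\Psi'\ge\gamma p$ on $[0,\infty)$.

If $\alpha>1$, take $p=p(z)$ and $q=q(z)$. Then $\Psi(x^*)=x^*$ and $\Psi'(x^*)=\gamma q$. So $\Psi$ maps $[x^*,\infty)$ into itself, with slope at least $\gamma q$. Let $T$ be the largest integer with $(\gamma q)^T\Delta\ge3b\varepsilon$. By the choice of $z$, we have $(\lambda p)^T=(\gamma q)^{\alpha T}$.

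In both cases, for small $\varepsilon$, the values $V^\pi(s_0)$ for near and far $u$ are separated by a known interval of length $3\varepsilon$. Furthermore,
$$
(\lambda p)^T\le K\varepsilon^\alpha,\qquad 1\le T\le K\log(1/\varepsilon).
$$
Under the assumption on $S$, we can take $n=S-T-4\ge S/2$.

**Step 3: simulating the data.** If $C>1$, add a second action that leads to $\dagger$. The behavior policy takes it at $s_0$ with probability $1-1/C$, and otherwise follows $\pi$. Then $d^\pi\le Cd^{\rm b}$.

The two states following the hub can be generated by first choosing $\oplus$ or $\ominus$ with a fair coin. Given $\oplus$, draw $i$ from $u$. Given $\ominus$, draw $i$ uniformly. This has the correct law because $m_iy_i=u_i/2$ and $m_i(1-y_i)=1/(2n)$.

An episode thus needs at most one draw from $u$, and needs it only if it reaches the hub. A sample in model (T) is the transition of an episode at an independent time $t$ with law $(1-\gamma)\gamma^t$. It needs a draw only if, in addition, $t\in\{T,T+1\}$. In both models, a sample needs a draw with probability at most
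$$
(\lambda p)^T/C\le K\varepsilon^\alpha/C .
$$

**Step 4: the reduction.** Run an $\varepsilon$-correct estimator on three independent simulated datasets. Compare the median of the three outputs with the midpoint of the separating interval. This distinguishes near from far with error probability at most $0.104$.

The expected number of draws from $u$ is at most $3KN\varepsilon^\alpha/C$. Aborting when the number would exceed twenty times this bound adds at most $0.05$ to the error probability. Lemma 6 now gives $N\varepsilon^\alpha/C\ge n/(K\log n)$, and therefore
$$
N\ge\frac{CS}{K\varepsilon^\alpha\log S}.
$$

**Step 5: the second term.** Consider instead two instances in which $\pi$ moves from $s_0$ directly to $\oplus$ or $\ominus$. The probability of $\oplus$ is $1/2$ in the first and $1/2+K\varepsilon$ in the second. For large $K$ and small $\varepsilon$, the two values differ by at least $3\varepsilon$.

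With the behavior policy of Step 3, a sample depends on this coin with probability at most $1/C$. The Kullback–Leibler divergence between the two datasets is thus at most $KN\varepsilon^2/C$. Pinsker's inequality forces $N\ge C/(K\varepsilon^2)$. The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

### B.3 Proof of Remark 1

Use the construction of Step 1 with $x^*=0$, started at the hub. Replace each state $i$ by its own deterministic path of $h=\lceil H\rceil$ states, the last of which makes the random transition to $\oplus$ or $\ominus$. Put $g=0$ on the hub and on these paths. Then
$$
X(o)=\gamma\log\Phi(u),\qquad f(y)=\big(1+y(e^B-1)\big)^{\gamma^h}.
$$
For $\gamma\ge1/2$ we have $1/8\le\gamma^h\le1/e$. Since $B\le1$, the function $-f''$ lies between two universal multiples of $B^2$, and $\Phi\le e$.

By Lemma 7, the values for near and far $u$ are separated by a universal multiple of $B^2/b=|\beta|H^2$. The thresholds defining near and far are universal as well. Each episode needs at most one draw from $u$, so Lemma 6 gives the claim. ∎
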